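\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\Pr\{\text{maybe}\}}
\newcommand{\RID}{R_{\mathrm{ID}}^{*}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{A Short Proof of the Identification Rate\\ for Correlated Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A database can answer similarity queries from short signatures of its items. The \emph{identification rate} is the smallest signature rate at which false positives become rare while false negatives never occur. Wu, Wang, and Flierl gave a reverse water-filling formula for this rate under the quadratic distance, when data and query are independent and have the same zero-mean Gaussian law. In this paper, we give a short, self-contained proof of their formula for sources made of i.i.d.\ blocks with a positive definite covariance matrix. For the converse, we compute from the data a query that is close to it on average and independent of its signature. For achievability, we complete a square and choose the signature cells greedily. The proof uses neither isoperimetry nor sphere coverings, and it does not assume the known rate of the scalar Gaussian source. Together with Szeg\H{o}'s theorem, it also gives their formula for every stationary Gaussian source with a nonzero spectral density.
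\end{abstract}

\section{Introduction}
Searching a large database is cheaper if most items can be ruled out from a short signature. Such a filter must keep every item that is similar to the query, since a discarded item is never examined again. A dissimilar item that passes the filter only costs an extra comparison. One therefore asks how short the signatures can be if almost all items are to be discarded.

The information-theoretic study of this question began with Ahlswede, Yang, and Zhang \cite{ayz}. Ingber and Weissman \cite{iw} expressed the identification rate of finite-alphabet memoryless sources through a transport distance. Ingber, Courtade, and Weissman \cite{ict} determined it for i.i.d.\ Gaussian sources. Their proof works with coverings of a sphere by caps, and its converse rests on L\'evy's isoperimetric inequality.

For correlated Gaussian sources, Wu, Wang, and Flierl \cite{wwf} obtained a reverse water-filling formula; see also \cite{wf}. They decorrelate the source, apply the scalar result of \cite{ict} to each component, and optimize the component thresholds by Lagrange multipliers. This route inherits the geometry of \cite{ict}, and two of its steps need further argument. First, the optimization ranges over schemes that treat the components separately, whereas a converse must cover all schemes. Second, the component answers are combined by a logical AND, which does not by itself exclude false negatives. For example, two components of equal variance both receive the overall threshold $D>0$. A pair with component distances $2D$ and $0$ is then similar, yet the first component system is allowed to reject it.

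In this paper, we prove both theorems of \cite{wwf} directly from the definitions. As there, data and query are independent with the same zero-mean Gaussian law. The source consists of i.i.d.\ nonsingular blocks in Theorem~\ref{thm:block}, and it is stationary with a nonzero spectral density in Theorem~\ref{thm:memory}. The converse comes from one coupling, and achievability comes from one algebraic identity and a greedy choice of cells. The inequalities involved are those of Jensen, Cauchy--Schwarz, Markov, and Chebyshev. The only cited result that we use is Szeg\H{o}'s theorem, which \cite{wwf} also uses, and we need it only for Theorem~\ref{thm:memory}.

The tools have well-known origins. The coupling is the Knothe--Rosenblatt map \cite{knothe,rosenblatt}. Its use follows the transport method of Marton \cite{marton} and Talagrand \cite{talagrand}, and Rioul \cite{rioul} computes entropies along the same map. The closest result to our Lemma~\ref{lem:coupling} is the sharpened Talagrand inequality of Bai, Wu, and \"Ozg\"ur \cite[Theorems 2.1 and 2.3]{bwo}, which is proved by applying Stein's lemma to a differentiable transport map. Lemma~\ref{lem:coupling} is a coordinatewise form of it. We keep the correlations of the coordinates separate, which allows unequal variances. We also replace Stein's lemma by a tail integral, as in Hoeffding's covariance identity, so that the signature cells need no regularity. The achievability proof uses the Gaussian test channel of rate-distortion theory \cite{ct} and a greedy selection in the manner of Feinstein \cite{feinstein}.

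The paper is organized as follows. Section~\ref{sec:queries} recalls the problem. Section~\ref{sec:block} contains the proof for multivariate Gaussian sources, and Section~\ref{sec:memory} applies it to sources with memory. Section~\ref{sec:conclusions} concludes.

{\itshape Random variables are written in uppercase and their values in lowercase; vectors and matrices are bold. Logarithms are natural, so rates are in nats; the rate formulas keep their form in any other base. We write $t^+=\max(0,t)$ and $\log^+t=\log\max(1,t)$. The standard normal density and distribution function are $\varphi$ and $\Psi$, and $\varphi_n(\bx)=\prod_{i=1}^n\varphi(x_i)$.}

\section{Quadratic Similarity Queries}\label{sec:queries}
The data $\bX$ and the query $\bY$ are independent random vectors in $\mathbb{R}^n$. Both have the law $\mathcal{N}(\mathbf{0},\bC)$, where $\bC$ is positive definite. Their distance is measured by $d(\bx,\by)=\frac1n\|\bx-\by\|^2$, and $D\ge0$ is the \emph{similarity threshold}.

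A \emph{scheme of rate} $R\ge0$ is a pair of measurable maps
\[
T:\mathbb{R}^n\to\{1,\dots,L\},\qquad
g:\{1,\dots,L\}\times\mathbb{R}^n\to\{\text{no},\text{maybe}\},\qquad L=\lfloor e^{nR}\rfloor .
\]
We call $T(\bx)$ the \emph{signature} of $\bx$. The scheme is \emph{$D$-admissible} if $g(T(\bx),\by)=\text{maybe}$ for all $\bx,\by$ with $d(\bx,\by)\le D$. Its performance is measured by
\[
\Pm=\Pr\{g(T(\bX),\bY)=\text{maybe}\}.
\]

A source specifies $\bC$ for a sequence of lengths $n\to\infty$. A rate $R$ is \emph{$D$-achievable} if there are $D$-admissible schemes of rate $R$ with $\Pm\to0$ along this sequence. The \emph{identification rate} $\RID(D)$ is the infimum of the $D$-achievable rates, with $\inf\emptyset=\infty$.

\section{Identification Rate of Multivariate Gaussian Sources}\label{sec:block}

\subsection{Normalized Components}
Write $\bC=\mathbf{A}\operatorname{diag}(\xi_1,\dots,\xi_n)\mathbf{A}^T$ with $\mathbf{A}$ orthogonal. Apply the Karhunen--Lo\`eve transform $\mathbf{A}^T$ to data and query, and divide the $i$th component by $\sqrt{\xi_i}$. This map is invertible, so it only relabels the schemes. In the new coordinates, which we use in the three lemmas below,
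\begin{equation}\label{eq:model}
\bX,\bY\sim\mathcal{N}(\mathbf{0},\mathbf{I}_n),\qquad
d(\bx,\by)=\frac1n\sum_{i=1}^n\xi_i(x_i-y_i)^2 .
\end{equation}
For a water level $\tau>0$, let $a_i=\min(1,\tau/\xi_i)$ and
\begin{equation}\label{eq:RD}
R_n(\tau)=\frac1n\sum_{i=1}^n\log\frac1{a_i}=\frac1n\sum_{i=1}^n\log^+\frac{\xi_i}{\tau},\qquad
D_n(\tau)=\frac2n\sum_{i=1}^n\xi_i(1-a_i)=\frac2n\sum_{i=1}^n(\xi_i-\tau)^+ .
\end{equation}

\subsection{A Necessary Condition for $D$-admissibility}
The value of $\Pm$ does not change if we replace $\bY$ by any standard Gaussian vector that is independent of the \emph{signature}. Such a vector may still be strongly correlated with the data.

\begin{lemma}\label{lem:coupling}
Let $\bX\sim\mathcal{N}(\mathbf{0},\mathbf{I}_n)$, and let $K=T(\bX)$ take at most $L$ values. There is a vector $\bY'\sim\mathcal{N}(\mathbf{0},\mathbf{I}_n)$, independent of $K$, whose correlations $\rho_i=\E[X_iY_i']$ satisfy
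\[
0<\rho_i\le1,\qquad \prod_{i=1}^n\rho_i\ge\frac1L .
\]
\end{lemma}

\begin{proof}
Let $p$ be the probability mass function of $K$. Given $K=k$, the vector $\bX$ has density $\varphi_n/p(k)$ on the cell $T^{-1}(k)$. Let $f_i$ and $F_i$ be the conditional density and distribution function of $X_i$ given $W_i=(K,X_1,\dots,X_{i-1})$. Put
\[
s_i(t)=\Psi^{-1}(F_i(t)),\qquad Y_i'=s_i(X_i),\qquad J_i=\frac{\varphi(Y_i')}{f_i(X_i)} .
\]
Almost surely, $Y_i'$ is finite and $0<J_i<\infty$. Since $F_i$ is continuous, $Y_i'$ is standard normal given $W_i$. Since $W_i$ determines $K,Y_1',\dots,Y_{i-1}'$, the vector $\bY'$ is standard Gaussian and independent of $K$.

Condition on $W_i$. The event $\{Y_i'>s_i(t)\}$ is contained in $\{X_i>t\}$, and both have probability $1-F_i(t)$. Hence
\[
\E\big[Y_i'\,1\{X_i>t\}\mid W_i\big]=\int_{s_i(t)}^\infty y\,\varphi(y)\,dy=\varphi(s_i(t)),
\]
where $\varphi(\pm\infty)=0$. Now write $X_i=\int_{\mathbb{R}}(1\{X_i>t\}-1\{0>t\})\,dt$. As $\E[Y_i'\mid W_i]=0$ and $\E|X_iY_i'|\le1$, Fubini's theorem gives
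\[
\E[X_iY_i'\mid W_i]=\int_{\mathbb{R}}\varphi(s_i(t))\,dt
\ \ge\ \int_{\{f_i>0\}}\frac{\varphi(s_i(t))}{f_i(t)}\,f_i(t)\,dt=\E[J_i\mid W_i].
\]
Thus $0<\E J_i\le\rho_i\le1$, where the last bound is the Cauchy--Schwarz inequality.

The chain rule for densities gives $\prod_i f_i(X_i)=\varphi_n(\bX)/p(K)$, so $\prod_iJ_i=p(K)\,\varphi_n(\bY')/\varphi_n(\bX)$. Since $\bX$ and $\bY'$ have the same law, Jensen's inequality yields
\[
\sum_{i=1}^n\log\rho_i\ \ge\ \E\sum_{i=1}^n\log J_i=\E\log p(K)=-H(K)\ \ge\ -\log L. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:converse}
For every $n$ and every $\tau>0$, every $D$-admissible scheme of rate $R$ satisfies
\begin{equation}\label{eq:converse}
D\,\Pm\ \ge\ D-D_n(\tau)+2\tau\big(R_n(\tau)-R\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $\bY'$ from Lemma~\ref{lem:coupling}. The pairs $(T(\bX),\bY')$ and $(T(\bX),\bY)$ have the same law, and the answer ``no'' to the query $\bY'$ implies $d(\bX,\bY')>D$. By Markov's inequality,
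\[
D\,(1-\Pm)\le\E\,d(\bX,\bY')=\frac2n\sum_{i=1}^n\xi_i(1-\rho_i).
\]
On $(0,1]$, the function $t\mapsto\xi_it-\tau\log t$ has its minimum at $a_i$. Therefore
\[
\xi_i(1-\rho_i)\le\xi_i(1-a_i)+\tau\log a_i-\tau\log\rho_i .
\]
Summing over $i$ and using $-\sum_i\log\rho_i\le nR$, we obtain $\E\,d(\bX,\bY')\le D_n(\tau)+2\tau(R-R_n(\tau))$.
\end{proof}

\subsection{A Sufficient Condition for $D$-achievability}
Given a center $\bu\in\mathbb{R}^n$, write the data as $x_i=u_i+a_iz_i$. Expanding the squares verifies that
\[
(x_i-y_i)^2=\big[x_i^2-a_iz_i^2\big]+\big[(1-a_i)y_i^2-2u_iy_i\big]+a_i(z_i-y_i)^2 .
\]
We drop the last term. The distance is then bounded below by a data part plus a query part:
\begin{equation}\label{eq:split}
d(\bx,\by)\ \ge\
\underbrace{\frac1n\sum_{i=1}^n\xi_i\big[x_i^2-a_iz_i^2\big]}_{\alpha(\bu,\bx)}
+\underbrace{\frac1n\sum_{i=1}^n\xi_i\big[(1-a_i)y_i^2-2u_iy_i\big]}_{\beta(\bu,\by)} .
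\end{equation}
The signature will name a center with $\alpha>D/2$, and the answer will be ``no'' when $\beta>D/2$.

\begin{lemma}\label{lem:direct}
Fix $\tau>0$. Suppose that $R_n(\tau)\to\bar R$, $D_n(\tau)\to\bar D$, and $\sum_i\xi_i^2=o(n^2)$ as $n\to\infty$. If $R>\bar R$ and $0\le D<\bar D$, then $R$ is $D$-achievable.
\end{lemma}

\begin{proof}
Generate the data as $X_i=U_i+a_iZ_i$, where the variables $U_i\sim\mathcal{N}(0,1-a_i^2)$ and $Z_i\sim\mathcal{N}(0,1)$ are independent of each other and of $\bY$. Given $\bU=\bu$, the data have density $p_{\bu}(\bx)=\prod_i\varphi(z_i)/a_i$. Let
\[
\ell(\bu,\bx)=\frac1n\log\frac{p_{\bu}(\bx)}{\varphi_n(\bx)}=R_n(\tau)+\frac1{2n}\sum_{i=1}^n(x_i^2-z_i^2).
\]
Both $\alpha(\bU,\bX)$ and $\beta(\bU,\bY)$ have mean $D_n(\tau)/2$, and $\ell(\bU,\bX)$ has mean $R_n(\tau)$. Each is a sum of independent terms, quadratic in Gaussian variables of variance at most one. So the first two have variance $O(n^{-2}\sum_i\xi_i^2)$, and the third has variance $O(1/n)$.

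Fix $R'\in(\bar R,R)$ and define
\[
B_{\bu}=\{\bx:\ \alpha(\bu,\bx)>D/2,\ \ \ell(\bu,\bx)\le R'\},\qquad
q(\bu)=\Pr\{\beta(\bu,\bY)\le D/2\}.
\]
By Chebyshev's inequality, there are positive numbers $\delta_n\to0$ with $\Pr\{\bX\notin B_{\bU}\}\le\delta_n$ and $\E\,q(\bU)\le\delta_n^2$. Call $\bu$ \emph{good} if $q(\bu)\le\delta_n$. By Markov's inequality, $\bU$ is good with probability at least $1-\delta_n$.

We now choose the cells. Start with $S=\mathbb{R}^n$. As long as some good $\bu$ satisfies $\Pr\{\bX\in S\cap B_{\bu}\}>1/L$, give the cell $S\cap B_{\bu}$ a new signature with center $\bu$, and remove this cell from $S$. The cells are disjoint, so the process stops after at most $L-1$ steps. The remaining set $S$ receives the signature $L$, which has no center. The query function answers ``no'' exactly when the signature has a center $\bu$ and $\beta(\bu,\by)>D/2$.

By \eqref{eq:split}, the answer ``no'' implies $d(\bx,\by)>D$, so the scheme is $D$-admissible. Since all centers are good and $\bY$ is independent of $\bX$,
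\[
\Pm\le\delta_n+\Pr\{\bX\in S\}.
\]
On $B_{\bu}$ we have $p_{\bu}\le e^{nR'}\varphi_n$. For every good $\bu$, the stopping rule therefore gives $\int_{S\cap B_{\bu}}p_{\bu}\le e^{nR'}/L$. Conditioning on $\bU$, we conclude that
\[
\Pr\{\bX\in S\}\le\Pr\{\bX\notin B_{\bU}\}+\Pr\{\bU\text{ is not good}\}+\frac{e^{nR'}}{L}
\le2\delta_n+\frac{e^{nR'}}{\lfloor e^{nR}\rfloor}\to0. \qedhere
\]
\end{proof}

\subsection{Identification Rate}
An $M$th order multivariate Gaussian source emits $N$ independent blocks with law $\mathcal{N}(\mathbf{0},\bC_M)$. Here $M$ is fixed, $n=MN$, and $N\to\infty$.

\begin{theorem}[{\cite[Theorem 1]{wwf}}]\label{thm:block}
Let data and query be drawn independently from an $M$th order multivariate Gaussian source. Let $\bC_M$ be positive definite with eigenvalues $\xi^{(1)},\dots,\xi^{(M)}$, the largest being $\xi_{\max}$. Define
\[
R(\tau)=\frac1M\sum_{m=1}^M\log^+\frac{\xi^{(m)}}{\tau},\qquad
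D(\tau)=\frac2M\sum_{m=1}^M\big(\xi^{(m)}-\tau\big)^+ .
\]
Then $\RID(D(\tau))=R(\tau)$ for every $\tau\in(0,\xi_{\max}]$. Moreover, $\RID(D)=\infty$ for $D\ge\frac2M\sum_{m}\xi^{(m)}$.
\end{theorem}

\begin{proof}
Each $\xi^{(m)}$ occurs $N$ times among the eigenvalues of $\bC$. Hence, for every $\tau>0$,
\begin{equation}\label{eq:limits}
R_n(\tau)\to R(\tau),\qquad D_n(\tau)\to D(\tau),\qquad \sum_{i=1}^n\xi_i^2=o(n^2).
\end{equation}
If $R$ is $D$-achievable, the left side of \eqref{eq:converse} tends to zero. It follows that
\begin{equation}\label{eq:lower}
\RID(D)\ge R(\tau)\qquad\text{whenever }D\ge D(\tau).
\end{equation}
For $0<\tau'<\tau\le\xi_{\max}$ we have $D(\tau')>D(\tau)$. Lemma~\ref{lem:direct} at the level $\tau'$ then gives
\[
\RID(D(\tau))\le R(\tau')\le R(\tau)+\log(\tau/\tau').
\]
Letting $\tau'\uparrow\tau$ proves the first claim. Finally, if $D\ge\frac2M\sum_m\xi^{(m)}$, then \eqref{eq:lower} applies to every $\tau>0$, and $R(\tau)\to\infty$ as $\tau\downarrow0$.
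\end{proof}

The theorem covers every threshold $D\ge0$, because $D(\tau)$ decreases continuously from $\frac2M\sum_m\xi^{(m)}$ to $0$ on $(0,\xi_{\max}]$. For $M=1$ and variance $\sigma^2$, it gives $\RID(D)=\log\frac{2\sigma^2}{2\sigma^2-D}$ for $0\le D<2\sigma^2$. Thus the scalar result \cite[Corollary 1]{ict}, from which \cite{wwf} starts, is obtained here as a special case.

\section{Identification Rate of Gaussian Sources with Memory}\label{sec:memory}
The three lemmas do not require independent blocks, so they apply directly to $n$ consecutive samples of a stationary source. Let the source have an integrable spectral density $\Phi\ge0$ that is not almost everywhere zero. Its covariance matrix is the Toeplitz matrix $\bC=(c_{k-l})_{k,l=1}^n$, where $c_k=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\omega)e^{jk\omega}\,d\omega$. This matrix is positive definite, since
\begin{equation}\label{eq:form}
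\mathbf{v}^T\bC\mathbf{v}=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\omega)\Big|\sum_{k=1}^nv_ke^{jk\omega}\Big|^2d\omega
\end{equation}
and a nonzero trigonometric polynomial has finitely many zeros in $[-\pi,\pi]$.

\begin{theorem}[{\cite[Theorem 2]{wwf}}]\label{thm:memory}
Let data and query be drawn independently from a zero-mean stationary Gaussian source with a spectral density $\Phi$ as above. Let $M_\Phi\in(0,\infty]$ be the essential supremum of $\Phi$. Define
\[
R(\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}\log^+\frac{\Phi(\omega)}{\tau}\,d\omega,\qquad
D(\tau)=\frac1{\pi}\int_{-\pi}^{\pi}\big(\Phi(\omega)-\tau\big)^+d\omega .
\]
Then $\RID(D(\tau))=R(\tau)$ for every finite $\tau\in(0,M_\Phi]$. Moreover, $\RID(D)=\infty$ for $D\ge\frac1\pi\int_{-\pi}^{\pi}\Phi(\omega)\,d\omega$.
\end{theorem}

\begin{proof}
We verify \eqref{eq:limits}. Szeg\H{o}'s theorem \cite[Ch.~5]{gs} states that if $0\le\Phi\le b<\infty$ and $G$ is continuous on $[0,b]$, then
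\begin{equation}\label{eq:szego}
\frac1n\sum_{i=1}^nG(\xi_i)\to\frac1{2\pi}\int_{-\pi}^{\pi}G(\Phi(\omega))\,d\omega .
\end{equation}
For $G(t)=\log^+(t/\tau)$ and $G(t)=2(t-\tau)^+$, this gives the first two limits in \eqref{eq:limits} when $\Phi$ is bounded, which is the case treated in \cite{wwf}.

For unbounded $\Phi$, replace $\Phi$ by $\min(\Phi,b)$. By \eqref{eq:form} and the min-max principle, none of the ordered eigenvalues increases. Comparing traces shows that their average decrease is $\eta_b=\frac1{2\pi}\int_{-\pi}^{\pi}(\Phi-b)^+d\omega$ for every $n$. Both choices of $G$ are Lipschitz, so both sides of \eqref{eq:szego} change by $O(\eta_b)$, uniformly in $n$. Since $\eta_b\to0$ as $b\to\infty$, the two limits hold for $\Phi$ itself.

Next, $c_k\to0$ by the Riemann--Lebesgue lemma, so
\[
\sum_{i=1}^n\xi_i^2=\operatorname{tr}\bC^2\le n\sum_{|k|<n}c_k^2=o(n^2).
\]
This establishes \eqref{eq:limits}. For $0<\tau'<\tau\le M_\Phi$, the set $\{\Phi>\tau'\}$ has positive measure, so $D(\tau')>D(\tau)$. Also, $D(\tau)\le\frac1\pi\int_{-\pi}^{\pi}\Phi\,d\omega$ for all $\tau$, and $R(\tau)\to\infty$ as $\tau\downarrow0$. The rest of the proof of Theorem~\ref{thm:block} now applies with $M_\Phi$ in place of $\xi_{\max}$.
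\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have proved the reverse water-filling formulas of \cite{wwf}, for independent data and query with a common Gaussian law, from two elementary facts. Any assignment of $L$ signatures admits a query that is independent of the signature and whose correlations $\rho_i$ with the normalized data satisfy $\prod_i\rho_i\ge1/L$. Conversely, the test \eqref{eq:split} can be implemented with $\prod_ia_i^{-1}$ signatures, to first order in the exponent. The choice $a_i=\min(1,\tau/\xi_i)$ makes the two bounds meet.

\end{document}
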